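# Learning to Price with Gain-Seeking Reference Effects and Unknown Memory Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consumers compare a price with a reference price formed from earlier prices, and they react differently to gains and to losses. We study a seller who faces the standard piecewise linear model of this behavior, with a reference price that is an unknown weighted average of the last $n$ prices. The demand curve and the sensitivities to gains and losses are also unknown, with all slopes bounded above and away from zero. Regret is measured against the best price sequence over $T$ periods. Let $\kappa\ge0$ bound the excess of the gain sensitivity over the loss sensitivity. For Gaussian noise and $T$ at least a constant multiple of $n^4$, we prove that the minimax regret is
$$(1+\kappa\sqrt n)\sqrt T$$
up to logarithmic factors. At these horizons, memory affects the rate only through gain seeking, and then only through the square root of the number of unknown weights. One strategy attains the rate without knowing $\kappa$. It knows $n$ and $T$ and is not computationally efficient.

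## 1. Introduction

A retailer who cuts a price today lowers what shoppers expect to pay tomorrow. In the usual model of this effect, shoppers average past prices into a reference price. Demand rises when the posted price is below the reference and falls when it is above, generally at different rates. The retailer does not observe the reference price and must learn how it is formed from sales alone.

Kazerouni and Van Roy (2017) asked how the cost of such learning depends on the complexity of the demand model. For demand that is linear in the last $n$ prices, they bounded the Bayesian regret of Thompson sampling over $K$ seasons of length $H$ by roughly $n^2\sqrt{KH}$. They gave no lower bound, and a linear model cannot distinguish gains from losses.

That distinction determines what the seller should do. With loss-averse consumers, optimal prices settle at a constant (Popescu and Wu 2007). With gain-seeking consumers, promotions are profitable (Greenleaf 1995, Kopalle et al. 1996), and optimal price paths can be very complicated even when demand is known (Hu et al. 2016). A learning seller must then search among exponentially many paths, using a demand function whose kink is at an unknown place.

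We determine the cost of this search for long horizons. Let $\kappa$ be the gain sensitivity minus the loss sensitivity, let $\kappa_+=\max(\kappa,0)$, and suppose that all slopes are bounded above and away from zero. Theorem 1 gives a strategy whose regret is at most
$$C\log^6T\,\big[(1+\kappa_+\sqrt n)\sqrt T+n^2\big].$$
Theorem 2 shows that the first term cannot be improved in the worst case when the noise is Gaussian and $T\ge Cn^4$. The rate is therefore sharp, up to logarithms, in the horizon, the memory length and the degree of gain seeking.

The upper bound rests on three observations.

1. Under gain seeking the kink is convex. Moving prices randomly by $\rho$ costs only $O(\rho^2)$ per period, and good price paths spend little time near the kink. A rough estimate of the weights is then enough to tell gains from losses.
2. The reference price is a time-invariant filter of past prices. Its estimation error on exponentially many paths is controlled by its error at polynomially many frequencies. This gives $\sqrt n$ where a confidence ellipsoid would give $n$.
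3. Gains and losses nearly cancel along any path, and good paths stay in an interval of width $O(\kappa)$. An error in the reference price therefore changes revenue only in proportion to $\kappa$.

We treat one product sold over one long horizon. Kazerouni and Van Roy restart the memory every season and allow lag coefficients of either sign, so neither linear model contains the other. Their general bound, which uses the eluder dimension, is vacuous for kinked demand (Section 3.2).

The closest work on pricing is by den Boer and Keskin (2022). They show that slowly moving prices are asymptotically optimal for loss-averse consumers under a range of updating rules, and the loss-averse case of Theorem 1 is a simple version of their finding. They also consider gain seeking, though to our knowledge not with an arbitrary unknown weight vector. Agrawal and Tang (2024) obtain $\tilde O(\sqrt T)$ regret with asymmetric effects when the reference price is known to be the running average of all past prices. We know of no earlier $\sqrt T$ guarantee for gain seeking with arbitrary unknown weights, nor of a lower bound for it that grows with $n$.

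Our problem is also a bandit with memory. Liu and Jia (2026) obtain the optimal rate $\tilde O(d\sqrt T+dn)$ for $d$ parameters and memory $n$, assuming a linear model or a known smooth link. With $d\asymp n$ this would be $n\sqrt T+n^2$ even without a kink. Choi et al. (2025) and Hwang et al. (2026) treat bilinear rewards driven by linear dynamics.

Several of our tools are borrowed. Playing blocks with a discarded prefix follows Clerici et al. (2024). Phased elimination with an experimental design is standard (see Lattimore et al. 2020), and our greedy design goes back to Wynn (1970). Our selection step uses the barycentric spanners of Awerbuch and Kleinberg (2008) and the minimum distance idea of Yatracos (1985). Treating frequencies as arms appears in work on estimating the gain of a linear system (Müller et al. 2017, Tu et al. 2019).

Section 2 formulates the problem. Section 3 presents the strategy and its regret bound, and Section 4 states the lower bound. Section 5 extends the upper bound to unbounded memory. Section 6 proves both theorems, and Section 7 concludes.

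## 2. Problem Formulation

### 2.1. Reference Effects

In each period $t=1,\dots,T$ the seller posts a price $p_t\in[0,1]$. The earlier prices $p_{1-n},\dots,p_0\in[0,1]$ are given. Consumers perceive the gain
$$x_t=\sum_{j=1}^n w_jp_{t-j}-p_t ,$$
which is a loss when negative. Expected demand is
$$d_t=a-bp_t+g(x_t),\qquad g(x)=\begin{cases}\eta^+x,&x\ge0,\\ \eta^-x,&x<0.\end{cases}$$
The seller observes only $y_t=d_t+\xi_t$. We write $\kappa=\eta^+-\eta^-$ and $z_+=\max(z,0)$. Consumers are gain seeking if $\kappa>0$ and loss averse if $\kappa<0$. The unknown parameter is $\theta=(\nu,w)$, where $\nu=(a,b,\eta^+,\eta^-)$.

**Assumption 1.** The weights are nonnegative and sum to one. For a known $\gamma\ge8$, we have $|a|\le\gamma$ and $b,\eta^+,\eta^-\in[1/\gamma,\gamma]$.

**Assumption 2.** Given the past and the seller's randomization, $\mathbb E e^{s\xi_t}\le e^{s^2\sigma^2/2}$ for all real $s$, where $\sigma>0$ is known.

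Let $\Theta_n$ be the set of parameters satisfying Assumption 1. Note that $|p_td_t|\le3\gamma$. The seller knows $n$ and $T$. Throughout, $C$ and $c$ denote positive constants that depend only on $\gamma$ and $\sigma$ and may change from line to line.

### 2.2. Regret

A *block* of length $B$ is a price vector $\mathbf p=(p_{1-n},\dots,p_B)$. Its first $n$ entries are its *prefix*, and its value is
$$V(\mathbf p)=\sum_{t=1}^Bp_td_t .$$
Posting a block takes $n+B$ periods. A *sub-block* is a run of consecutive periods among $1,\dots,B$, together with the $n$ prices preceding it.

Let $\mathrm{OPT}$ be the largest value of a block of length $T$ with the given initial prices. The regret of a strategy $S$ is
$$R_T(S,\theta)=\mathrm{OPT}-\mathbb E\sum_{t=1}^Tp_td_t .$$

## 3. Dithered Elimination Pricing

We now present Dithered Elimination Pricing (DEP). It first tests whether promotions matter. If they do, it maintains a set of good blocks and doubles their length in each phase.

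### 3.1. The Algorithm

Let $\delta=T^{-1/4}$ and $L=\lceil C_1\log T\rceil$, where $C_1$ is a large constant depending on $\gamma$ and $\sigma$. The strategy stops wherever it is at the end of period $T$.

**Screening.** Let $N_0=L^2\lceil\sqrt T\rceil$. Make three runs of $n+N_0$ periods, using price $0$, price $1$, and independent uniform prices in $\{0,1\}$. Discard the first $n$ observations of each run. The averages of $y_t$ in the first two runs estimate $a$ and $a-b$. In the third run, the averages of $2y_t\mathbf 1\{p_t=0\}$ and $2y_t\mathbf 1\{p_t=1\}$ estimate $a+\eta^+/2$ and $a-b-\eta^-/2$.

Solve for $\nu$ and project onto the box in Assumption 1. Let $\hat p$ maximize $p(\hat a-\hat bp)$ on $[0,1]$, and let $\hat\kappa=\hat\eta^+-\hat\eta^-$. If $\hat\kappa\le2\delta$ or $n^2>T$, post $\hat p$ until the end.

**The grid.** Otherwise, set
$$I=[\underline p,\overline p]=[\hat p-4\gamma\hat\kappa,\ \hat p+4\gamma\hat\kappa]\cap[0,1],\qquad A=\overline p-\underline p,\qquad D=1+A^2n,$$
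$$\epsilon=\sqrt{D/T},\qquad \rho=\frac{A}{\lceil A/\sqrt\epsilon\rceil},\qquad N=L^5\big(\lceil\sqrt{DT}\rceil+n^2\big).$$
A *grid block* has all its prices in $\{\underline p,\underline p+\rho,\dots,\overline p\}$. To *dither* a grid block, add an independent uniform $\pm\rho$ to each price in the interior of $I$. The result is again a grid block.

**Labels.** A *calibration run* posts a fixed block of length $N$ with prices in $\{0,1\}$ for which the vectors $X_t=(2p_{t-j}-1)_{j=0}^n$ satisfy
$$\sum_{1\le t\le N:\ p_t=0}X_tX_t^\top\succeq\tfrac N4\,\mathrm{Id}. \tag{1}$$
Lemma 4 shows that such a block exists.

A *pilot* is a calibration run followed by a least squares regression of $y_t$ on $X_t$ over the periods in (1). For $j\ge1$, let $\phi_j$ be twice the $j$th coefficient. For any grid block, put $\check x_t=\sum_{j=1}^n\phi_j(p_{t-j}-p_t)$.

The pilot gives period $t$ of that block a *label* $s_t\in\{+,-\}$. The label is $+$ if $p_t=\underline p$, it is $-$ if $p_t=\overline p$, and otherwise it is the sign of $\check x_t$, with ties broken arbitrarily. The label is *certified* if $p_t$ is an endpoint of $I$ or $|\check x_t|\ge\rho/(2\gamma)$.

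**Filters.** Let $\mathcal F$ be the $n$-dimensional Euclidean space of vectors $f=(f_0,\dots,f_n)$ whose entries sum to zero. Write $(f*p)_t=\sum_jf_jp_{t-j}$, so that $x_t=(f^\circ*p)_t$ for $f^\circ=(-1,w)$. For a block $\mathbf p$, let $Q_{\mathbf p}$ be the symmetric operator on $\mathcal F$ with
$$\langle f,Q_{\mathbf p}f\rangle=\sum_{t=1}^B(f*p)_t^2 .$$
For a candidate $\nu=(a,b,\eta^+,\eta^-)$, a filter $f$ and labels $s$, define
$$V^s(\mathbf p;\nu,f)=\sum_{t=1}^Bp_t\big[a-bp_t+\eta^{s_t}(f*p)_t\big].$$
We omit the superscript when $s_t$ is the sign of $(f*p)_t$. Finally, let $\mathcal N$ be a $T^{-2}$-net of the box of possible $\nu$, with $|\mathcal N|\le CT^8$.

**Algorithm 1 (phases of DEP).** Start with $B=Ln$, and let $\mathcal A$ be the set of all grid blocks of length $B$. In each phase put $J=2nL+\lceil LDB/n^2\rceil$ and carry out four steps.

1. *Design.* Let $W_0=N\,\mathrm{Id}$. For $i=1,\dots,J$, choose $\mathbf p^i\in\mathcal A$ maximizing $\operatorname{tr}(W_{i-1}^{-1}Q_{\mathbf p})$, and set $W_i=W_{i-1}+Q_{\mathbf p^i}$. Draw $L$ independently dithered copies of each $\mathbf p^i$.

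2. *List.* Run a new pilot and label the copies. Then post all the copies and one more calibration run. Retain the certified periods of the copies. Also retain the zero-price periods of this last calibration run, with label $+$. For each $\nu\in\mathcal N$, let
$$f^\nu=\arg\min_{f\in\mathcal F}\sum_{t\text{ retained}}\Big(\frac{y_t-a+bp_t}{\eta^{s_t}}-(f*p)_t\Big)^2,\qquad V_\nu(\mathbf p)=V(\mathbf p;\nu,f^\nu).$$

3. *Select.*
   - For each pair $\nu,\nu'\in\mathcal N$, choose a block of $\mathcal A$ maximizing $|V_\nu-V_{\nu'}|$. Let $\mathcal C$ be the set of these blocks. Run a new pilot and label them.
   - Let $\mathcal U\subseteq\mathbb R^{\mathcal C}$ be the span of the functions $\mathbf p\mapsto V^{s(\mathbf p)}(\mathbf p;\nu,f^\nu)$ for $\nu\in\mathcal N$. Choose $\dim\mathcal U$ blocks $\mathbf q^i\in\mathcal C$ and coefficients $|c_i(\mathbf p)|\le1$ such that $U(\mathbf p)=\sum_ic_i(\mathbf p)U(\mathbf q^i)$ for all $U\in\mathcal U$ and $\mathbf p\in\mathcal C$.
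   - Post each $\mathbf q^i$ exactly $\lceil B/n^2\rceil$ times, and let $Y_i$ be the average of $\sum_{t=1}^Bp_ty_t$ over these postings. Put $\tilde V(\mathbf p)=\sum_ic_i(\mathbf p)Y_i$.
   - Choose $\hat\nu\in\mathcal N$ minimizing $\max_{\mathcal C}|V_\nu-\tilde V|$.

4. *Eliminate.* Let $\mathcal S=\{\mathbf p\in\mathcal A:V_{\hat\nu}(\mathbf p)\ge\max_{\mathcal A}V_{\hat\nu}-3Ln\}$. If $2B>Ln/\epsilon$, post one block of $\mathcal S$ repeatedly until the end. Otherwise, let $\mathcal A$ be the set of blocks of length $2B$ whose two halves, viewed as sub-blocks, lie in $\mathcal S$. Double $B$ and start the next phase.

If $\mathcal A$ ever becomes empty, post $\hat p$ until the end. Lemma 7 shows that the choice in Step 3 is possible and that $\dim\mathcal U\le14$.

### 3.2. Regret Bound

**Theorem 1.** *Under Assumptions 1 and 2, for all $n\ge1$, $T\ge3$ and $\theta\in\Theta_n$,*
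$$R_T(\mathrm{DEP},\theta)\le C\log^6T\,\big[(1+\kappa_+\sqrt n)\sqrt T+n^2\big].$$
*If $\kappa\le0$, then $R_T(\mathrm{DEP},\theta)\le C(\sqrt T\log^2T+n)$.*

Even the dependence on $T$ does not follow from the general theorem of Kazerouni and Van Roy (2017). To see this, take $n=2$ and $\kappa>0$. Consider the prices $(p_{t-2},p_{t-1},p_t)=(\frac12+v,\frac34+v,\frac12)$ for $v\in[-\frac14,0]$. Let $w=(4\tau,1-4\tau)$ and $a=a_0-\eta^-\tau$ for $\tau\in[0,\frac14]$. Demand is then a fixed function of $v$ plus $\kappa(v+\tau)_+$.

Put $v_i=-\frac14+2i\varepsilon/\kappa$. The models $\tau=0$ and $\tau=-v_{i-1}$ agree at $v_0,\dots,v_{i-1}$ and differ by $2\varepsilon$ at $v_i$. The $\varepsilon$-eluder dimension is therefore at least $\lfloor\kappa/(8\varepsilon)\rfloor$. Their theorem takes $\varepsilon$ to be the inverse square of the horizon, so its bound grows faster than the horizon.

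## 4. A Matching Lower Bound

Let $\Theta_n(\kappa)$ be the set of parameters in $\Theta_n$ with $\eta^+-\eta^-\le\kappa$.

**Theorem 2.** *Suppose that the noise terms are independent $N(0,\sigma^2)$. There are constants $c,C>0$ such that, for all $n\ge1$, $\kappa\in[0,\gamma]$, $T\ge Cn^4$ and every strategy $S$,*
$$\sup_{\theta\in\Theta_n(\kappa)}R_T(S,\theta)\ge c\,(1+\kappa\sqrt n)\sqrt T .$$

In the instances that give the term $\kappa\sqrt{nT}$, only the weights are unknown. Consumers mostly recall the price from $m=\lfloor n/2\rfloor$ periods ago, which makes $2^m$ high-low calendars nearly optimal. A small ripple in the weights favors one of about $n/4$ frequencies, and the seller must find it.

Since $n^2\le\sqrt T$ when $T\ge n^4$, the two theorems give the minimax rate.

**Corollary 1.** *Under the conditions of Theorem 2,*
$$c\,(1+\kappa\sqrt n)\sqrt T\ \le\ \inf_S\sup_{\theta\in\Theta_n(\kappa)}R_T(S,\theta)\ \le\ C\,(1+\kappa\sqrt n)\sqrt T\log^6T .$$

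Up to logarithms, memory thus begins to affect the rate when $\kappa$ exceeds $1/\sqrt n$.

## 5. Extension to Unbounded Memory

Suppose now that the weights $(w_j)_{j\ge1}$ form a probability distribution on all lags, and that all earlier prices are given in $[0,1]$.

**Corollary 2.** *Let $\nu$ satisfy Assumption 1 and let the noise be independent $N(0,\sigma^2)$. Suppose that $\sum_{j>i}w_j\le e^{-i/\mu}$ for all $i$, where $\mu\ge1$ is known. For $T\ge3$, DEP with $n=\lceil2\mu\log T\rceil$ has regret at most*
$$C\log^8T\,\big[(1+\kappa_+\sqrt\mu)\sqrt T+\mu^2\big].$$

*Proof.* Move all weight beyond lag $n$ to lag $n$. This changes each expected demand by at most $\gamma T^{-2}$. The laws of the observations in the two models then have Kullback–Leibler divergence at most $CT^{-3}$. By Pinsker's inequality, the two regrets differ by at most $C$. Now apply Theorem 1. ∎

This covers exponential smoothing with any unknown factor up to $e^{-1/\mu}$, and any average of such weight sequences.

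## 6. Analysis

We prove Theorem 1 in three steps. We first reduce the problem to grid blocks. We then show that the list in Step 2 contains a model that is accurate on all of $\mathcal A$. Finally we show that Step 3 finds such a model. Section 6.5 proves Theorem 2.

The constants $C$ in the lemmas do not depend on $C_1$. We choose $C_1$ last, so $L$ exceeds any required multiple of $\log T$. If coefficients $c_t$ are fixed before any of the corresponding noise terms are observed, Assumption 2 gives
$$\Big|\sum_tc_t\xi_t\Big|\le\sigma\sqrt L\,\|c\|_2\quad\text{except with probability }2e^{-L/2}. \tag{2}$$

We need estimates only for phases whose Step 2 ends by period $T$. This condition is determined before the phase starts, and it implies $JLB\le T$. We take the noise after period $T$ to be zero. The proof uses at most $CT^{18}$ concentration events, each failing with probability at most $2e^{-L/2}$. With probability at least $1-1/T$ they all hold, and Lemmas 3–7 are stated on that event.

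### 6.1. Reduction to Grid Blocks

Let $\Pi(p)=p(a-bp)$, and let $p^\circ$ be its maximizer on $[0,1]$.

**Lemma 1.** *(a) Every block satisfies*
$$V(\mathbf p)\le B\,\Pi(p^\circ)+\sum_{t=1}^B\big(2\kappa_+|p_t-p^\circ|-b(p_t-p^\circ)^2\big)+Cn .$$

*(b) Let $\kappa\ge0$, and let $I\subseteq[0,1]$ be a closed interval containing every price within $2\gamma\kappa$ of $p^\circ$. If $\mathbf q$ is obtained by projecting each price of $\mathbf p$ onto $I$, then $V(\mathbf q)\ge V(\mathbf p)-Cn$.*

*Proof.* We have $g(x)=\eta^-x+\kappa x_+$ and
$$p_t(p_{t-j}-p_t)=-\tfrac12(p_t-p_{t-j})^2+\tfrac12(p_{t-j}^2-p_t^2).$$
The last term telescopes. Up to an error of at most $\gamma n$, the value $V(\mathbf p)$ therefore equals
$$\sum_t\Pi(p_t)-\frac{\eta^-}2\sum_{t,j}w_j(p_t-p_{t-j})^2+\kappa\sum_tp_t(x_t)_+ . \tag{3}$$
Part (a) follows from $\Pi(p)\le\Pi(p^\circ)-b(p-p^\circ)^2$ and $\sum_t|x_t|\le2\sum_t|p_t-p^\circ|+n$.

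For (b), let $M=\sum_{t=1}^B|p_t-q_t|$. Outside $I$, the function $\Pi$ increases toward $I$ with slope at least $4b\gamma\kappa\ge4\kappa$. Projection thus raises the first term of (3) by at least $4\kappa M$. It does not lower the second term, because projection is a contraction. It changes $p_t(x_t)_+$ by at most $2|p_t-q_t|+\sum_jw_j|p_{t-j}-q_{t-j}|$, so it lowers the third term by at most $\kappa(3M+n)$. ∎

**Lemma 2.** *Let $\kappa\ge0$. Let $\mathbf z$ be a mean-zero random vector with $|z_t|\le\rho$ and $p_t+z_t\in[0,1]$. Then*
$$\mathbb EV(\mathbf p+\mathbf z)\ge V(\mathbf p)-3\gamma\rho^2B .$$
*If $\mathbf z$ is the dither of a grid block $\mathbf p$, the right side can be increased by*
$$\frac\kappa2\sum_{t:\ \underline p<p_t<\overline p}p_t(\rho-|x_t|)_+ .$$

*Proof.* Let $\tilde x_t$ be the gain under $\mathbf p+\mathbf z$. Then $\mathbb E\tilde x_t=x_t$ and $|\tilde x_t-x_t|\le2\rho$. We have
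$$\mathbb E\Pi(p_t+z_t)\ge\Pi(p_t)-\gamma\rho^2,\qquad \mathbb E[z_tg(\tilde x_t)]=\mathbb E\big[z_t(g(\tilde x_t)-g(x_t))\big]\ge-2\gamma\rho^2 .$$
Since $g(x)-\frac\kappa2|x|$ is linear,
$$p_t\big(\mathbb Eg(\tilde x_t)-g(x_t)\big)=\tfrac\kappa2p_t\big(\mathbb E|\tilde x_t|-|x_t|\big)\ge0 .$$
This proves the first claim. If $p_t$ is dithered, then given the other dithers, $\tilde x_t$ is uniform on two points $2\rho$ apart. Hence $\mathbb E|\tilde x_t|\ge\rho$, which proves the second claim. ∎

**Lemma 3.** *The screening estimates satisfy $|\hat\kappa-\kappa|\le\delta$, $|\hat p-p^\circ|\le\delta$ and $\Pi(p^\circ)-\Pi(\hat p)\le C\delta^2$. If DEP enters Algorithm 1, then*
$$0<\kappa\le\gamma A,\qquad A\le16\gamma\kappa,\qquad \epsilon/9\le\rho^2\le\epsilon\le1. \tag{4}$$
*In that case there is a number $\lambda\in[-3\gamma,3\gamma]$ such that, with $\operatorname{loss}(\mathbf p)=B\lambda-V(\mathbf p)$:*

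*(i) every grid block has loss at least $-6\gamma n$;*

*(ii) for every length there is a grid block all of whose sub-blocks have loss at most $12\gamma n$;*

*(iii) $\mathrm{OPT}\le T\lambda+C(n+\sqrt{DT})$.*

*Proof.* Each screening average is within $C\sqrt{L/N_0}\le C\delta/\sqrt L$ of its mean. For the noise this is (2). For the random prices it is McDiarmid's inequality: because the weights sum to one, the effects of single prices on the sum are each at most $C$ and total at most $CN_0$. The first two bounds follow.

Since $\hat p$ maximizes the estimated revenue function $\hat\Pi$,
$$\Pi(p^\circ)-\Pi(\hat p)\le\|\Pi'-\hat\Pi'\|_\infty|p^\circ-\hat p|\le C\delta^2 .$$

Now suppose $\hat\kappa>2\delta$ and $n^2\le T$. Then $\hat\kappa/2\le\kappa\le3\hat\kappa/2$ and $\min(1,4\gamma\hat\kappa)\le A\le8\gamma\hat\kappa$. This gives the first two parts of (4), as well as $A\ge\delta$. Also $\epsilon\le\delta^2+A\sqrt{n/T}\le2A^2$, so $\lceil A/\sqrt\epsilon\rceil\le3A/\sqrt\epsilon$. Together with $D\le1+\sqrt T\le T$, this gives the last part.

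Let $M_B$ be the largest value of a grid block of length $B$. Splitting and concatenating blocks shows that
$$M_B+M_{B'}-6\gamma n\le M_{B+B'}\le M_B+M_{B'} .$$
Apply Fekete's lemma to $M_B$ and to $M_B-6\gamma n$. The limit $\lambda=\lim M_B/B$ exists and satisfies $B\lambda\le M_B\le B\lambda+6\gamma n$. This proves (i).

A block attaining $M_B$ has loss at most zero. Removing a sub-block leaves at most two pieces, each satisfying (i). This proves (ii).

Finally, $2\gamma\kappa+\delta\le4\gamma\hat\kappa$, so Lemma 1(b) applies to $I$. Project an optimal sequence onto $I$, then round each price to a neighboring grid point without bias. Lemma 2 gives $\mathrm{OPT}\le M_T+3\gamma\rho^2T+Cn$, which proves (iii). ∎

In every phase $B\le Ln/\epsilon$. The definitions and (4) therefore give three inequalities that we use repeatedly:
$$\rho^2B\le\epsilon B\le Ln,\qquad \frac{nA^2}N\le\frac{\epsilon}{L^5},\qquad L^3Jn\le3N. \tag{5}$$
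The last one follows from $Jn\le3Ln^2+LDB/n\le3Ln^2+L^2\sqrt{DT}$.

### 6.2. A List Containing an Accurate Model

Call a label *correct* if $\eta^{s_t}x_t=g(x_t)$.

**Lemma 4.** *A block satisfying (1) exists. For all blocks labeled in Steps 2 and 3:*

*(a) an incorrect label is uncertified, and its period has $|x_t|\le\rho/L$;*

*(b) every period with $|x_t|\ge\rho$ is certified.*

*Proof.* Draw the calibration prices independently and uniformly. The matrix in (1) has mean $\frac N2\mathrm{Id}$, and changing one price changes each entry by at most $6$. By McDiarmid's inequality, a given entry deviates by more than $N/(4(n+1))$ with probability at most $2e^{-cN/n^2}\le2e^{-cL^5}$. Some realization therefore has no such entry, and it satisfies (1).

When $p_t=0$ we have $x_t\ge0$ and $X_{t,0}=-1$, so
$$d_t=-\Big(a+\frac{\eta^+}2\Big)X_{t,0}+\sum_{j=1}^n\frac{\eta^+w_j}2X_{t,j}.$$
The pilot regression is thus correctly specified. The blocks being labeled are fixed before the pilot is run. By (1), (2), (4) and (5), each of their periods satisfies
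$$|\check x_t-\eta^+x_t|\le C\sqrt{LnA^2/N}\le C\rho/L^2\le\rho/(\gamma L).$$

Labels at the endpoints of $I$ are correct, because the reference price lies in $I$. At an interior price, an incorrect label forces $\check x_tx_t\le0$. Both $|\check x_t|$ and $\eta^+|x_t|$ are then at most $\rho/(\gamma L)$, which proves (a). If $|x_t|\ge\rho$, then $|\check x_t|\ge\rho/\gamma-\rho/(\gamma L)$, which proves (b). ∎

Let $Q$ be the Gram operator of the regression in Step 2, so that $\langle f,Qf\rangle=\sum_{t\text{ retained}}(f*p)_t^2$. Write $W=W_J$. The next lemma shows that dithering makes up for the discarded periods.

**Lemma 5.** *We have $W\preceq CQ$, and $\operatorname{tr}(W^{-1}Q_{\mathbf p})\le2nL/J$ for every $\mathbf p\in\mathcal A$.*

*Proof.* Let $\beta=\max_{\mathcal A}\operatorname{tr}(W^{-1}Q_{\mathbf p})$. Since $W_{i-1}\preceq W$, each greedy choice has trace at least $\beta$. It therefore multiplies the determinant by at least $1+\beta$. Since $\operatorname{tr}Q_{\mathbf p}\le(n+1)B$,
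$$J\log(1+\beta)\le\log\frac{\det W}{\det W_0}\le n\log(1+2JB)\le nL .$$
As $J\ge2nL$, this gives $\beta\le2nL/J$.

For the first claim, fix a period $t$ of a design block $\mathbf p^i$. If its price is an endpoint of $I$, it is certified in every copy. Otherwise, given the other dithers, at least one of the two values of $z_t$ makes the dithered gain at least $\rho$ in absolute value. Except with probability $2^{-L}$, this happens in one of the $L$ copies, and Lemma 4(b) shows that the period is retained in that copy. Hence, for all $f\in\mathcal F$,
$$\sum_{i=1}^J\langle f,Q_{\mathbf p^i}f\rangle\le2\langle f,Qf\rangle+2\sum_{\mathbf z}\|f*z\|_2^2, \tag{6}$$
where the last sum is over the $JL$ dither vectors, extended by zero.

For a finite sequence $u$, write $u[\omega]=\sum_tu_te^{-\mathrm it\omega}$. Let $\Omega$ be the set of the $B+2n$ frequencies $2\pi k/(B+2n)$. If $u$ is supported on $1-n,\dots,B$, then $f*u$ is supported on $B+2n$ consecutive periods. Parseval's identity gives
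$$\|f*u\|_2^2=\frac1{|\Omega|}\sum_{\omega\in\Omega}|f[\omega]|^2\,|u[\omega]|^2. \tag{7}$$

By Hoeffding's inequality, $|z[\omega]|^2\le CLB\rho^2$ for every dither vector and every $\omega\in\Omega$. By (7) and (5), the last sum in (6) is at most $CL^2JB\rho^2\|f\|^2\le CN\|f\|^2$.

In the calibration run, $(f*p)_t=\frac12f^\top X_t$, so (1) gives $Q\succeq\frac N{16}\mathrm{Id}$. Combining these bounds proves $W\preceq CQ$. ∎

Write $\nu^\circ$ for the true value of $\nu$, and let $\bar\nu$ be a nearest point of $\mathcal N$.

**Lemma 6.** *For every $\mathbf p\in\mathcal A$ and every choice of labels $s$,*
$$|V_{\bar\nu}(\mathbf p)-V(\mathbf p)|\le C\sqrt L\,n,\qquad |V^s(\mathbf p;\bar\nu,f^{\bar\nu})-V^s(\mathbf p;\nu^\circ,f^\circ)|\le C\sqrt L\,n .$$

*Proof.* All retained labels are correct. The responses in the regression for $\bar\nu$ therefore equal
$$(f^\circ*p)_t+\xi_t/\bar\eta^{s_t}+O(T^{-2}).$$
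Accordingly, write $f^{\bar\nu}=f^\circ+\Delta+\Delta'$, where $\Delta$ comes from the noise and $\Delta'$ from the last term. There are at most $T$ observations and $Q\succeq\frac N{16}\mathrm{Id}$, so $\|\Delta'\|_1\le CT^{-3/2}$.

*Error at each frequency.* Write $W^{-1}=\sum_{i=1}^n\psi_i\psi_i^\top$ with $\psi_i\in\mathcal F$. The retained periods and their labels are fixed before their noise is observed. For a fixed $v\in\mathbb R^{n+1}$, inequality (2) and Lemma 5 therefore give
$$\langle v,\Delta\rangle^2\le CL\sum_i\langle v,\psi_i\rangle^2 .$$
Applying this to the coordinate vectors gives $\|\Delta\|_1\le Cn\sqrt{L/N}\le C$. Applying it to sines and cosines gives
$$|\Delta[\omega]|^2\le CL\sum_i|\psi_i[\omega]|^2\qquad\text{for all }\omega\in\Omega. \tag{8}$$

*Error on every block.* The rest of the proof is deterministic. Given $\mathbf p\in\mathcal A$, let $u_t=p_t-\underline p\in[0,A]$, extended by zero. For $f\in\mathcal F$ and $1\le t\le B$ we have $(f*p)_t=(f*u)_t$. By (7) and (8),
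$$\langle\Delta,Q_{\mathbf p}\Delta\rangle\le\|\Delta*u\|_2^2\le CL\sum_i\|\psi_i*u\|_2^2 .$$
Periods $1,\dots,B$ contribute $\operatorname{tr}(W^{-1}Q_{\mathbf p})$ to the last sum. Each of the other $2n$ periods contributes at most $(n+1)A^2/N$, because $W\succeq N\,\mathrm{Id}$. Using Lemma 5, the bound $J\ge LA^2B/n$, and (5), we get
$$A^2B\,\langle\Delta,Q_{\mathbf p}\Delta\rangle\le CL\Big(\frac{A^2BnL}J+\frac{A^4Bn^2}N\Big)\le CLn^2. \tag{9}$$

*Error in revenue.* Let $e_t=(\Delta*p)_t$. Keep $\nu^\circ$ fixed and replace $f^\circ$ by $f^\circ+\Delta$. Whether the labels are fixed or follow the signs, the value changes by
$$\eta^-\underline p\sum_te_t+\eta^-\sum_tu_te_t+\kappa\sum_tp_te_t',\qquad\text{where }|e'_t|\le|e_t| .$$
The first sum telescopes:
$$\Big|\sum_te_t\Big|=\Big|\sum_j\Delta_j\sum_t(p_{t-j}-p_t)\Big|\le n\|\Delta\|_1\le Cn .$$
Since $\kappa\le\gamma A$, the other two terms are at most $CA\sum_t|e_t|$. This is at most $C\sqrt L\,n$ by (9) and the Cauchy–Schwarz inequality. Finally, adding $\Delta'$ and replacing $\nu^\circ$ by $\bar\nu$ changes the value by at most $CBT^{-3/2}\le C$. ∎

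### 6.3. Selecting from the List

**Lemma 7.** *The choice in Step 3 is possible, and $\dim\mathcal U\le14$. If every block of $\mathcal A$ has loss at most $12\gamma Ln$, then $|V_{\hat\nu}-V|\le Ln$ on $\mathcal A$.*

*Proof.* For every $\nu$, the response vector in Step 2 is a linear combination of six fixed vectors. These are $y_t$, $1$ and $p_t$, each restricted to one of the two labels. All the filters $f^\nu$ therefore lie in a subspace $\mathcal F_0$ of dimension at most six. It follows that $\mathcal U$ lies in the span of the functions
$$\sum_tp_t,\qquad\sum_tp_t^2,\qquad\sum_{t:\,s_t=+}p_t(f*p)_t,\qquad\sum_{t:\,s_t=-}p_t(f*p)_t\qquad(f\in\mathcal F_0),$$
which has dimension at most $14$. Take a basis $(U_j)$ of $\mathcal U$ and choose the blocks $\mathbf q^i$ to maximize $|\det(U_j(\mathbf q^i))|$. Cramer's rule gives $|c_i(\mathbf p)|\le1$.

We next bound the effect of incorrect labels on a block $\mathbf p\in\mathcal C$. By Lemma 4(a), an incorrect label occurs only at an interior price with $|x_t|\le\rho/L$, and there $|x_t|\le\frac2L(\rho-|x_t|)$. Let $\mathbf z$ be a dither of $\mathbf p$. Lemma 2 gives
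$$0\le V(\mathbf p)-V^{s(\mathbf p)}(\mathbf p;\nu^\circ,f^\circ)=\kappa\sum_{t\text{ incorrect}}p_t|x_t|\le\frac4L\big(\mathbb EV(\mathbf p+\mathbf z)-V(\mathbf p)+3\gamma\rho^2B\big).$$
The bracket is at most $CLn$, by Lemma 3(i), the hypothesis on losses, and (5). Incorrect labels thus change the value by at most $Cn$.

By Lemma 6, the true value $V$ is now within $C\sqrt L\,n$ of a member of $\mathcal U$ throughout $\mathcal C$. By (2), $|Y_i-V(\mathbf q^i)|\le\sigma\sqrt L\,n$. There are at most $14$ coefficients, each of absolute value at most one, so $|\tilde V-V|\le C\sqrt L\,n$ on $\mathcal C$.

Lemma 6 then gives $|V_{\bar\nu}-\tilde V|\le C\sqrt L\,n$ on $\mathcal C$. By the choice of $\hat\nu$, we also have $|V_{\hat\nu}-V_{\bar\nu}|\le C\sqrt L\,n$ on $\mathcal C$. The set $\mathcal C$ contains a maximizer of this difference over $\mathcal A$, so the bound holds on all of $\mathcal A$. One more use of Lemma 6 gives $|V_{\hat\nu}-V|\le C\sqrt L\,n\le Ln$. ∎

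### 6.4. Proof of Theorem 1

The failure event contributes at most $6\gamma$ to the regret, and screening contributes at most $C(L^2\sqrt T+n)$.

Suppose first that $\hat\kappa\le2\delta$, which is the case whenever $\kappa\le0$. Then $\kappa\le3\delta$, and Lemma 1(a) gives $\mathrm{OPT}\le T\Pi(p^\circ)+CT\delta^2+Cn$. Posting $\hat p$ earns $\Pi(\hat p)\ge\Pi(p^\circ)-C\delta^2$ in all but $n$ periods. The regret is thus at most $C(L^2\sqrt T+n)$, which proves the second claim. The first claim is trivial when $n^2>T$. It remains to treat the case in which DEP enters Algorithm 1.

*The active blocks remain good.* Take a block $\mathbf p^\star$ as in Lemma 3(ii), with the length used in the last scheduled phase. We claim that at the start of each phase:

- $\mathcal A$ contains the consecutive sub-blocks of length $B$ into which $\mathbf p^\star$ divides;
- every block of $\mathcal A$ has loss at most $12\gamma Ln$.

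Both statements hold initially, when $B=Ln$. Suppose they hold in some phase. By Lemmas 3 and 7,
$$\max_{\mathcal A}V_{\hat\nu}\le B\lambda+6\gamma n+Ln,$$
while each piece of $\mathbf p^\star$ has $V_{\hat\nu}\ge B\lambda-12\gamma n-Ln$. Since $L\ge18\gamma$, all these pieces belong to $\mathcal S$. Moreover, every block of $\mathcal S$ satisfies
$$V(\mathbf p)\ge\max_{\mathcal A}V_{\hat\nu}-4Ln\ge B\lambda-6Ln .$$
The loss of a block is the sum of the losses of its halves, so both statements hold in the next phase.

*Each posting is cheap.* Let $\mathbf z$ be any realized dither of $\mathbf p\in\mathcal A$. Applying Lemma 2 to a uniform choice between $\mathbf z$ and $-\mathbf z$ gives
$$\operatorname{loss}(\mathbf p+\mathbf z)+\operatorname{loss}(\mathbf p-\mathbf z)\le2\operatorname{loss}(\mathbf p)+6\gamma\rho^2B .$$
By Lemma 3(i) and (5), $\operatorname{loss}(\mathbf p+\mathbf z)\le CLn$. Measured against $\lambda$ per period, each posting of a grid block therefore costs at most $CLn$, including its prefix. By Lemma 3(i), interrupting a posting at period $T$ adds at most $6\gamma n$ to this bound.

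*Total cost.* A phase has three calibration runs and at most $JL+14\lceil B/n^2\rceil\le15JL$ other postings. By (5), it costs at most $CN+CL^2Jn\le CN$. There are at most $L$ phases, because $\epsilon\ge T^{-1/2}$.

After the last phase $B>Ln/(2\epsilon)$, so the remaining postings cost at most $CLn(1+T/B)\le C(Ln+\sqrt{DT})$. With Lemma 3(iii), the regret is at most $CLN$. Finally, (4) gives $\sqrt D\le1+16\gamma\kappa\sqrt n$, and the theorem follows from the definition of $N$. ∎

### 6.5. Proof of Theorem 2

We use the following standard fact. Suppose two models have mean demands $d_t$ and $d'_t$. Under any strategy, the Kullback–Leibler divergence between the laws of the history is $\mathbb E\sum_t(d_t-d'_t)^2/(2\sigma^2)$, where the expectation is under the first model. In this section $\|\cdot\|$ is the Euclidean norm over periods $1,\dots,T$.

#### 6.5.1. The Term $\sqrt T$

This part is the uninformative-price argument of Broder and Rusmevichientong (2012). Let $\eta^+=\eta^-=\frac14$, and fix any weights. Compare $(a,b)=(\frac32,1)$ with $(\frac32+\frac34\delta,\,1+\delta)$, where $\delta=T^{-1/4}$. The two values of $p^\circ$ differ by at least $\delta/6$, and the mean demands differ by $\delta(\frac34-p_t)$. By Lemma 1(a), a price path has regret at least $\|p-p^\circ\|^2-Cn$ in either model.

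Fix a small constant $c_0$. If $\mathbb E\|p-\frac34\|^2\ge c_0\sqrt T$ in the first model, its regret is at least $c_0\sqrt T-Cn$.

Otherwise the divergence is at most $c_0/(2\sigma^2)$. By the inequalities of Markov and Pinsker, the event $\|p-\frac34\|\le T^{1/4}/12$ then has probability at least $\frac12$ in the second model. On this event $\|p-p^\circ\|\ge T^{1/4}/12$ in that model. In either case the regret is at least $c\sqrt T$ when $T\ge Cn^4$.

#### 6.5.2. A Model with Many Nearly Optimal Calendars

Replacing $\kappa$ by $\min(\kappa,\frac18)$ changes only the constant in the theorem, so assume $\kappa\le\frac18$. We will choose a small constant $c_1\le1$ and then a large constant $K\ge1/c_1$. If $\kappa\sqrt n\le K$, the bound just proved suffices. Assume therefore that $\kappa\sqrt n>K$, and put
$$m=\lfloor n/2\rfloor,\qquad \tau=\frac{c_1}\kappa\sqrt{\frac nT},\qquad G=\tau\kappa^2T=c_1\kappa\sqrt{nT}.$$
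Since $T\ge n^4$,
$$\frac{\tau^2T}G=\frac\tau{\kappa^2}\le\frac1{K^3},\qquad \frac nG\le\frac1{c_1K},\qquad \frac1{\sqrt n}\le\frac1K. \tag{10}$$

All the models below have
$$a=\tfrac32-\tfrac{\kappa^2}4,\qquad b=1,\qquad g(x)=\tfrac14x+\tfrac\kappa2|x| .$$
Model $0$ has weights $w^0_j=(1-\tau)\mathbf 1\{j=m\}+\tau/(2m)$ for $j\le2m$, and zero weight on any further lag. Write $V_0$ for its value function. A *calendar* is a sequence $p_t=\frac34+\frac\kappa4\chi_t$ with $\chi_t\in\{\pm1\}$ and $\chi_{t+m}=-\chi_t$.

For any price path, define
$$u_t=p_t-\tfrac34,\qquad \alpha_t=\tfrac12(u_t+u_{t-m}),\qquad \beta_t=|u_{t-m}-u_t|-\tfrac\kappa2,\qquad Z=\|\alpha\|^2+\|\beta\|^2 .$$
Along a calendar, $\alpha_t=\beta_t=0$.

**Lemma 8.** *In model $0$, all calendars have the same average revenue $v$ over a cycle. Every path of length $T$ satisfies*
$$V_0(\mathbf p)\le Tv-Z/12+C\tau^2T+Cn .$$

*Proof.* First suppose that all weight is on lag $m$. Write $p=p_t$, $p'=p_{t-m}$, $x=p'-p$ and $q=(p+p')/2$. The revenue $F(p',p)=\Pi(p)+p\,g(x)$ equals
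$$aq-q^2-\tfrac38x^2+\tfrac\kappa2q|x|-\tfrac\kappa4x|x|+\Big[\tfrac12\big(\Pi(p)-\Pi(p')\big)+\tfrac18(p'^2-p^2)\Big].$$
The bracket telescopes. Substituting $q=\frac34+\alpha_t$ and $|x|=\frac\kappa2+\beta_t$ turns the first four terms into
$$v_1-\alpha_t^2-\tfrac38\beta_t^2+\tfrac\kappa2\alpha_t\beta_t$$
for a constant $v_1$.

To handle the fifth term, let $u=p-\frac34$ and $u'=p'-\frac34$, and write
$$x|x|=2u'|u'|-2u|u|+E .$$
We claim that $|E|\le(u+u')^2=4\alpha_t^2$. By symmetry it suffices to check this when $u'\ge|u|$. If $u\le0$, then $E=-(u+u')^2$. If $u\ge0$, then $E=4u^2-(u+u')^2$ and $4u^2\le(u+u')^2$. This proves the claim. The other two terms telescope. Since $\kappa\le\frac18$, we obtain
$$\sum_tF(p_{t-m},p_t)\le Tv_1-Z/3+Cn, \tag{11}$$
and $F$ averages exactly $v_1$ over a cycle of any calendar.

Next suppose that the weights are uniform on lags $1,\dots,2m$. The reference price is then $\bar p_t=\frac34+\frac1m\sum_{j=1}^m\alpha_{t-j}$. Let $F_2(p)=\Pi(p)+p\,g(\frac34-p)$, and let $v_2$ be the average of $F_2$ at the two prices $\frac34\pm\frac\kappa4$. In some order, $p_t$ and $p_{t-m}$ are within $|\alpha_t|+|\beta_t|$ of these two prices. Since $F_2$ and $g$ are Lipschitz,
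$$\begin{aligned}\sum_t\big[\Pi(p_t)+p_tg(\bar p_t-p_t)\big]&\le\sum_t\frac{F_2(p_t)+F_2(p_{t-m})}2+C\sum_t|\alpha_t|+Cn\\&\le Tv_2+C\sqrt{TZ}+Cn.\end{aligned} \tag{12}$$
Under these weights, every calendar earns exactly $v_2$ on average.

By convexity of $g$, the value $V_0$ is at most $1-\tau$ times the left side of (11) plus $\tau$ times the left side of (12). Along a calendar the two gains have the same sign, so equality holds. The lemma follows with $v=(1-\tau)v_1+\tau v_2$, because $\tau\le\frac12$ and $C\tau\sqrt{TZ}\le Z/12+3C^2\tau^2T$. ∎

#### 6.5.3. Hiding a Frequency

For $k=1,\dots,\lfloor m/2\rfloor$, let
$$\omega_k=\frac{(2k-1)\pi}m,\qquad h^k_j=\frac{\cos(\omega_kj)}{2m}\quad(1\le j\le2m).$$
These vectors are orthogonal, have entries summing to zero, and have squared norm $1/(4m)$. Model $k$ has weights $w^0-\tau h^k$, which are nonnegative and sum to one. Its gain in period $t$ is that of model $0$ minus $\tau(h^k*u)_t$.

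*One calendar earns more in model $k$.* Choose a calendar with $\chi_t\cos(\omega_kt)=|\cos(\omega_kt)|$. In model $0$, the derivative of its revenue in period $t$ with respect to the gain is
$$\big(\tfrac34+\tfrac\kappa4\chi_t\big)\big(\tfrac14-\tfrac\kappa2\chi_t\big)=\tfrac3{16}-\tfrac{\kappa^2}8-\tfrac{5\kappa}{16}\chi_t .$$
The sequence $h^k*\chi$ has mean zero over a cycle. By convexity of $g$, the average revenue of this calendar in model $k$ exceeds $v$ by at least
$$\frac{5\tau\kappa^2}{64}\cdot\frac1{2m}\sum_{t=1}^{2m}\chi_t(h^k*\chi)_t=\frac{5\tau\kappa^2}{64}\Big|\frac1{2m}\sum_{t=1}^{2m}\chi_te^{\mathrm i\omega_kt}\Big|^2\ge\frac{5\tau\kappa^2}{256}.$$
The last step uses $|\cos|\ge\cos^2$. Hence
$$\mathrm{OPT}_k\ge Tv+G/60-Cn. \tag{13}$$

*A path gains little unless it uses that frequency.* Since the entries of $h^k$ sum to zero, $|\sum_t(h^k*u)_t|\le n$. The form of $g$ then gives, for every path,
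$$V_k(\mathbf p)-V_0(\mathbf p)\le n+\tau\big(\|u\|+\kappa\sqrt T\big)\|h^k*u\|. \tag{14}$$

*Every strategy neglects some frequency.* If the strategy has regret at least $G$ in model $0$, we are done. Otherwise, Lemma 8, the bound $\mathrm{OPT}_0\ge Tv-Cn$ and (10) give $\mathbb E_0Z\le CG\le C\kappa^2T$. Here and below, $C$ does not depend on $c_1$ or $K$. Since $|u_t|\le|\alpha_t|+|\beta_t|+\kappa$, it follows that $\mathbb E_0\|u\|^2\le C\kappa^2T$.

Bessel's inequality gives
$$\sum_k(h^k*u)_t^2\le\frac1{4m}\sum_{j=1}^{2m}u_{t-j}^2 .$$
Summing over $t$ and using $n\le\kappa^2T$, we find a $k$ for which
$$\mathbb E_0\|h^k*u\|^2\le C\kappa^2T/n .$$
The divergence between models $0$ and $k$ is then at most $C\tau^2\kappa^2T/n=Cc_1^2$. Choose $c_1$ so that their total variation distance is at most $\frac14$.

By the Cauchy–Schwarz inequality, the last term of (14) has mean at most $CG/\sqrt n$ in model $0$. It is at most four times this bound with probability at least $\frac34$ in model $0$, and hence with probability at least $\frac12$ in model $k$. On that event, Lemma 8, (13) and (14) give
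$$\mathrm{OPT}_k-V_k(\mathbf p)\ge\frac G{60}-C\Big(\tau^2T+n+\frac G{\sqrt n}\Big)\ge\frac G{120},$$
by (10), once $K$ is large enough. The regret of a path is never negative. The expected regret in model $k$ is therefore at least $G/240=c_1\kappa\sqrt{nT}/240$, which completes the proof. ∎

## 7. Concluding Remarks

We studied pricing when consumers respond asymmetrically to a reference price with unknown weights on the last $n$ prices. With slopes bounded above and away from zero, Gaussian noise and $T\ge Cn^4$, the minimax regret is $(1+\kappa\sqrt n)\sqrt T$ up to logarithmic factors. Without gain seeking, the seller can ignore the weights. With it, the worst-case cost of learning them grows in proportion to the asymmetry.

Several questions remain open. DEP searches over exponentially many blocks, so we have not shown that the rate can be reached in polynomial time. We have not determined the minimax regret for horizons shorter than order $n^4$. Our constants deteriorate as $\eta^-$ approaches zero, so consumers who ignore losses entirely are not covered. Finally, our hard instances put most of their weight on one lag, and the rate may be smaller when the weights are known to decrease with the lag.
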